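\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\biboptions{numbers,sort&compress}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\bx}{\mathbf x}
\newcommand{\bv}{\mathbf v}
\newcommand{\bg}{\mathbf g}
\newcommand{\bone}{\mathbf 1}
\newcommand{\Lraw}{\mathsf L}
\newcommand{\eps}{\varepsilon}
\newcommand{\Slack}{\mathsf{Slack}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}

\begin{document}
\begin{frontmatter}
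\title{Attaining the Variation-Allocation Frontier without an Oracle:
Minimax Rates for Percentile-Adaptive Graph Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A generated control should point along the latent first-stage residual and leave enough treatment variation for the outcome regression. Wu et al.\ found the exact frontier between these two goals, but the control attaining it is built from the latent residual. Their rate for the observable control, Adaptive Anisotropic Instrumental Heat Flow (A-IHF), assumes that the learned graph approaches an oracle graph, and they leave an analysis under primitive conditions open. We remove both oracles. For Gaussian noise of any fixed variance and a piecewise H\"older first stage on a manifold of any dimension $m$, we prove a rate for A-IHF with its same-sample percentile rule. An observable rotation of this control approaches the frontier at all relevance floors simultaneously. For piecewise Lipschitz first stages with $m\ge2$, the gap is $n^{-1/m}$ up to logarithms. For smoothness $s\le1$ and $m\le2$, it is $n^{-2s/(2s+m)}$ up to logarithms. No outcome-free control improves either exponent. The remainder in the second-stage coefficient has the order of the squared residual error, whereas the earlier bound was linear in that error. Along our parameter sequence the earlier graph-perturbation term diverges. The proof shows instead that the edges which survive near a jump form only short paths.
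\end{abstract}

\begin{keyword}
generated controls, anisotropic diffusion, nearest-neighbor graphs, minimax rates, instrumental variables
\end{keyword}
\end{frontmatter}

\section{Introduction}

A control-function estimator splits treatment as $X=g(Z)+V$ and adds an estimate of $V$ to the outcome regression \citep{npv}. The estimate can fail in two ways. It can miss the direction of $V$, or it can be so close to $X$ that little treatment variation remains. Wu, Chen, Xie, Lian and Chen \citep{wu} quantify the first failure by a projective error $p_n$ and the second by a relevance $q_n$. If $\rho_n$ is the absolute sample correlation of $X$ and $V$, their frontier theorem states that
\begin{equation}
\inf_{w:\,q_n(w)\ge q_0}p_n(w)=F_{\rho_n}(q_0)
:=\Bigl[\rho_n\sqrt{q_0}-\sqrt{1-\rho_n^2}\sqrt{1-q_0}\Bigr]_+^2 .
\label{eq:frontier}
\end{equation}
The minimizer depends on the unobserved values of $V$. The theorem therefore does not say how close a control computed from data can come.

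For first stages with jumps, the same authors propose A-IHF. It smooths treatment on a nearest-neighbor graph, weakens edges with large smoothed contrasts, smooths again, and returns the residual. Their rate theorem contains the term
\begin{equation}
\eta_n=\lambda\,\|L(W)-L(W^0)\|_{\rm op},
\label{eq:eta}
\end{equation}
where $W$ is the learned graph and $W^0$ is a graph cut along the true jumps. They assume $\eta_n\to0$, together with bias and effective-dimension bounds for $W^0$. They list a primitive analysis of the percentile rule as open, and $\eta_n$ does not decrease in their numerical test.

We ask whether A-IHF reaches \eqref{eq:frontier} without such premises. The difficulty is that the pilot blurs each jump. Some edges across the jump then have contrasts no larger than the noise, and the rule keeps them. The weights also depend on the very noise that the final smoother must average. We obtain three results.

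\begin{itemize}
\item \textbf{An observable frontier.} Under assumptions on the data-generating process alone, we bound the residual error of A-IHF and its gap to \eqref{eq:frontier}, uniformly in the floor $q_0$ (Theorem \ref{thm:main}). No sample splitting is used.
\item \textbf{A matching lower bound.} The exponent is optimal among all outcome-free controls when $m\le2$, and in every dimension for piecewise Lipschitz first stages. For the latter class with $m\ge2$, every fixed-graph filter has polynomially larger worst-case residual error (Theorem \ref{thm:lower}).
\item \textbf{A second-order coefficient error.} The control-function coefficient equals the infeasible estimator that uses $g(Z)$ as instrument, up to a remainder of the order of the squared residual rate (Corollary \ref{cor:beta}).
\end{itemize}

\section{Related Work}

\paragraph{Generated controls}
The estimator, the projective criteria and \eqref{eq:frontier} are from \citep{wu}. First-order equivalence between estimated and known optimal instruments is classical for smooth first stages \citep{newey}. Corollary \ref{cor:beta} gives an expansion of that type for a discontinuous first stage and a treatment-dependent graph.

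\paragraph{Regression with jumps}
Minimax theory for unknown boundaries is developed in \citep{kt}, and our lower bounds adapt its standard bump constructions. Laplacian smoothing is minimax over first-order Sobolev classes in low dimensions \citep{green}, while linear smoothers are suboptimal over total variation classes \citep{swt}. The nearest-neighbor fused lasso already attains squared error $n^{-1/m}$, up to logarithms, for piecewise Lipschitz regression with $m\ge2$ \citep{padilla}. That regression exponent is thus not new. What we add is that the two linear solves of A-IHF attain it, and that it is the statistical cost of the whole frontier.

\paragraph{Adaptive diffusion and graph regularity}
Contrast-dependent conductance is due to Perona and Malik \citep{pm}, and its presmoothed form to Catt\'e et al.\ \citep{clmc}. The related Yaroslavsky filter is known to match an oracle under low noise \citep{asw}. Our regularity lemma follows the compactness method of Avellaneda and Lin \citep{al}. It uses nonlocal compactness as in \citep{bbm} and a step-function representation in the spirit of \citep{gts}. Regularity estimates on random geometric graphs appear in \citep{cgl,av}. We need in addition a lower bound on the local slope and a joint small-ball bound for contrasts along a path.

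\paragraph{Positioning}
Table \ref{tab:position} compares the guarantees for a representative class.

\begin{table}[ht]
\centering\small
\caption{\textbf{Piecewise Lipschitz first stages, $m\ge2$.} Logarithms are omitted. The rates of \citep{wu} are those permitted by its boundary-band term.}
\label{tab:position}
\begin{tabular}{lll}
\toprule
& Wu et al.\ \citep{wu} & This paper\\
\midrule
Premise on the learned graph & $\eta_n\to0$ fast enough & none\\
Squared residual error & $n^{-1/m}$, conditional & $n^{-1/m}$\\
Frontier & attained by an oracle & observable, optimal gap $n^{-1/m}$\\
Coefficient error & $n^{-1/(2m)}$, conditional & $n^{-1/m}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}

\begin{assumption}[Design and noise]\label{ass:design}
The set $\Mcal\subset\R^{d_Z}$ is a compact connected $C^\infty$ submanifold without boundary, of dimension $m\ge1$, with geodesic distance $d$. The $Z_i$ are i.i.d.\ on $\Mcal$ with a Lipschitz density satisfying $0<f_-\le f\le f_+$. Treatment is $x_i=g(Z_i)+v_i$, where the $v_i$ are i.i.d.\ $N(0,\sigma^2)$, independent of the design, and $\sigma>0$ is fixed.
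\end{assumption}

Fix $s\in(0,1]$, $C_g\ge2$, and a function $\omega$ with $\omega(r)\to0$ as $r\downarrow0$.

\begin{assumption}[Fractured first stage]\label{ass:g}
The function $g$ belongs to the class $\Gcal$ defined by the following conditions.
\begin{enumerate}
\item[(i)] $|g|\le C_g$ and $\Var g(Z)\ge1/C_g$. The manifold is partitioned into finitely many Borel regions, on each of which $|g(z)-g(z')|\le C_gd(z,z')^s$.
\item[(ii)] The union $\Gamma$ of the region boundaries has a closed subset $\Gamma_0$ such that, for all $r>0$, the $r$-neighborhoods of $\Gamma$ and $\Gamma_0$ have volumes at most $C_gr$ and $C_gr^2$.
\item[(iii)] For $z\in\Gamma$ and $0<r\le\min\{1,d(z,\Gamma_0)\}/C_g$, there are a unit tangent vector $\nu$ and numbers $g_\pm\in[-C_g,C_g]$ with $|g_+-g_-|\ge1/C_g$ such that
\[
|g(\exp_zt)-g_\pm|\le\omega(r)\qquad\text{if } |t|\le r,\ \pm\nu\cdot t>\omega(r)r .
\]
\end{enumerate}
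\end{assumption}

Thus $g$ may jump across $C^1$ hypersurfaces, with corners and junctions collected in $\Gamma_0$. Either set may be empty.

Write $\bx=\bg+\bv$ for the sample vectors. The target control is $\bv$. Let $w^\circ$ be the centered version of $w\in\R^n$, and let $M_w$ project onto $\spn(\bone,w)^\perp$. Following \citep{wu}, set
\[
q_n(w)=\frac{\|M_w\bx\|_2^2}{\|\bx^\circ\|_2^2},\qquad
p_n(w)=\frac{\|M_w\bv\|_2^2}{\|\bv^\circ\|_2^2},\qquad
\rho_n=|\langle e_x,e_v\rangle|,
\]
where $e_x,e_v$ are the unit vectors along $\bx^\circ,\bv^\circ$. For a nonconstant $w$ with $q_n(w)\ge q_0$, define
\[
\Slack_n(w,q_0)=p_n(w)-F_{\rho_n}(q_0)\ge0 .
\]
A control is \emph{observable} if it is a function of $(Z_i,x_i)_{i\le n}$.

\section{A-IHF and Its Relevance Path}

\subsection{Graph, Pilot and Conductance}

We recall the algorithm of \citep{wu}. Join $i$ and $j$ when either is among the $K$ Euclidean nearest neighbors of the other. Give the edge the weight $A_{ij}=\exp(-|Z_i-Z_j|^2/b^2)$, where $b$ is a fixed multiple of the median neighbor distance. Weights of nonmutual edges may be halved, so both usual symmetrizations are covered. For a weight matrix $W$ with degree matrix $D_W$ and mean degree $\bar d_W$, put $L(W)=(D_W-W)/\bar d_W$. The algorithm computes
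\begin{align*}
T&=(I+\tau L(A))^{-1},& \tilde\bx&=T\bx,& W_{ij}&=A_{ij}e^{-(\tilde x_i-\tilde x_j)^2/\gamma},\\
S&=(I+\lambda L(W))^{-1},& \hat\bg&=S\bx,& \hat\bv&=\bx-\hat\bg ,
\end{align*}
where $\gamma$ is the $p$-th percentile of the squared pilot contrasts on edges. We work in exact arithmetic: the numerical tolerance $10^{-12}$ of \citep{wu} is set to zero, and the optional sparsity cutoff is not applied.

\subsection{Parameters}

With $\bar m=\min\{m,2\}$, take
\begin{equation}
\alpha=\frac{2s\bar m}{m(2s+\bar m)},\qquad
K=\lceil\log^{10}n\rceil,\qquad \tau=K^{50m^2},\qquad \lambda=n^{2\alpha/\bar m},
\label{eq:tuning}
\end{equation}
and write $\eps=(K/n)^{1/m}$. The percentile $p\in(0,100)$ is fixed. It is arbitrary when $m=1$. When $m\ge2$ we require
\begin{equation}
\chi_p>(f_+/f_-)^2,
\label{eq:p}
\end{equation}
where $\chi_p$ is the $p$-th percentile of the $\chi^2_1$ law. For a uniform design this holds for all $p\ge68.3$, and hence for the values $70$, $80$ and $90$ used in \citep{wu}.

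\subsection{Meeting a Relevance Floor}

Let $e_\perp$ be the unit vector along the component of $\hat\bv^\circ$ orthogonal to $e_x$. If that component is zero, use any centered unit vector orthogonal to $e_x$. For $q_0\in[0,1]$ define
\begin{equation}
\hat\bv(q_0)=\sqrt{1-q}\,e_x+\sqrt q\,e_\perp,\qquad q=\max\{q_0,q_n(\hat\bv)\}.
\label{eq:path}
\end{equation}
This control is observable and has relevance $q\ge q_0$. One run of A-IHF produces the entire path.

\section{A Graph-to-Frontier Certificate}

Two deterministic statements connect the graph to the frontier. All proofs are in \ref{app:proofs}.

\begin{proposition}[Two-sided frontier stability]\label{prop:slack}
Suppose $0<\langle e_x,e_v\rangle<1$.
\begin{enumerate}
\item[(a)] If the unit vector $\hat e$ along $\hat\bv^\circ$ satisfies $0<\langle e_x,\hat e\rangle<1$, then
\[
\sup_{q_0\in[0,1]}\Slack_n(\hat\bv(q_0),q_0)\le\frac{2\|\hat e-e_v\|_2^2}{\sqrt{q_n(\hat\bv)}} .
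\]
\item[(b)] Every nonconstant $w$ with $q_n(w)\ge q_0$ satisfies
\[
\Slack_n(w,q_0)\ge\frac{\sqrt{1-\rho_n^2}}2\,
\frac{\dist(\bv,\spn(\bone,\bx,w))^2}{\|\bv^\circ\|_2^2}.
\]
\end{enumerate}
\end{proposition}

The slack is therefore quadratic in the first-stage error even when the floor binds.

\begin{proposition}[Energy certificate]\label{prop:energy}
Let $\|w\|_W^2=\|w\|_2^2+\lambda w^\top L(W)w$. For every $\phi\in\R^n$,
\[
\|\hat\bg-\phi\|_W\le(\bv^\top S\bv)^{1/2}+\|\bg-\phi\|_2+\{\lambda\phi^\top L(W)\phi\}^{1/2}.
\]
\end{proposition}

Both $W$ and $\phi$ may depend on the noise. In particular, $\phi$ may jump wherever the algorithm happens to have cut the graph. This freedom replaces the comparison with $W^0$.

\section{Primitive Rates and Inference}

Put $R_n=K^2\tau^2n^{-\alpha}$, which is $n^{-\alpha}$ times a polylogarithmic factor.

\begin{theorem}[Observable fidelity--relevance frontier]\label{thm:main}
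Under Assumptions \ref{ass:design} and \ref{ass:g}, with the parameters \eqref{eq:tuning} and, if $m\ge2$, condition \eqref{eq:p},
\[
\frac1n\|\hat\bv-\bv\|_2^2=O_p(R_n),\qquad
\sup_{q_0\in[0,1]}\Slack_n(\hat\bv(q_0),q_0)=O_p(R_n),
\]
uniformly over $g\in\Gcal$.
\end{theorem}

\begin{theorem}[Cost of observability and of a fixed graph]\label{thm:lower}
Let Assumption \ref{ass:design} hold, let $C_g$ be sufficiently large, and let $\omega(r)\ge C_g/\log(1/r)$ for $r\le1/2$. There is $c>0$ such that the following hold for large $n$.
\begin{enumerate}
\item[(a)] For every $q_0\in[0,1]$ and every nonconstant observable $w$ with $q_n(w)\ge q_0$,
\[
\sup_{g\in\Gcal}\Pbb\left\{\Slack_n(w,q_0)\ge c\max\Bigl(n^{-\frac{2s}{2s+m}},\frac{n^{-1/m}}{\log n}\Bigr)\right\}\ge c .
\]
\item[(b)] If $m\ge2$, every matrix $S_0$ depending only on the design satisfies
\[
\sup_{g\in\Gcal}\frac1n\E\|(I-S_0)\bx-\bv\|_2^2\ge c\,\frac{n^{-1/(m+1)}}{\log n}.
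\]
\end{enumerate}
\end{theorem}

If $m\le2$ or $s=1$, then $\alpha=\min\{2s/(2s+m),1/m\}$, and the two theorems match up to logarithms. The bounds with exponents $1/m$ and $1/(m+1)$ use piecewise constant functions. For $m\ge2$, smoothness beyond Lipschitz within the regions therefore cannot improve the exponent.

\begin{corollary}[Second-stage expansion]\label{cor:beta}
In the setting of Theorem \ref{thm:main}, let $y_i=\beta_0x_i+\gamma_0v_i+\epsilon_i$. Suppose the observations are i.i.d., $\E[\epsilon\mid Z,X]=0$, and $\E[\epsilon^2\mid Z,X]$ is bounded. The least-squares coefficient of $\bx$ in the regression on $(\bone,\bx,\hat\bv)$ satisfies
\[
\hat\beta-\beta_0=\frac{\langle\bg^\circ,\gamma_0\bv+\boldsymbol\epsilon\rangle}{\|\bg^\circ\|_2^2}+O_p(R_n).
\]
In particular, if $m=1$, $s>1/2$ and $g$ is fixed, then
\[
\sqrt n(\hat\beta-\beta_0)\rightsquigarrow
N\left(0,\frac{\E[\{g(Z)-\E g(Z)\}^2(\gamma_0V+\epsilon)^2]}{\{\Var g(Z)\}^2}\right).
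\]
\end{corollary}

The coefficient bound of \citep{wu}, applied to Theorem \ref{thm:main}, would give only $O_p(R_n^{1/2})$. Its root-$n$ result for this coefficient requires the unnormalized control error to vanish.

The central step in Theorem \ref{thm:main} describes the learned graph near a jump. Call an edge \emph{flat} if $|\tilde x_i-\tilde x_j|\le\tau^{-3/4}$. Call a vertex \emph{exposed} if it is within $K\eps$ of a point $z\in\Gamma$ with $d(z,\Gamma_0)\ge\tau\eps$. Let $\ell=\lceil\log n\rceil$.

\begin{proposition}[No long flat path near a jump]\label{prop:paths}
In the setting of Theorem \ref{thm:main}, with probability tending to one uniformly over $\Gcal$, every nonflat edge has $W_{ij}\le n^{-10}$, and no path of $\ell$ flat edges passes through $\ell+1$ distinct exposed vertices.
\end{proposition}

An edge that survives across the jump thus lies in a small cluster that is essentially detached from both sides. The cut also removes many edges within regions, and \eqref{eq:eta} penalizes those removals.

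\begin{proposition}[The operator-norm premise is not necessary]\label{prop:eta}
In the same setting, fix $g$ with $\Gamma\ne\Gamma_0$. Let $W^0\le CA$ entrywise, and let $W^0_{ij}\ge cA_{ij}$ on within-region edges outside a band of width $O(\eps)$ around $\Gamma$. Then, with probability tending to one, $\eta_n\ge c'\lambda/K\to\infty$.
\end{proposition}

\section{Limitations}

The results are asymptotic. The logarithmic powers in \eqref{eq:tuning} are very large and have not been optimized, so they offer no tuning advice at ordinary sample sizes. The parameters use $m$, $s$ and a bound on $f_+/f_-$. We do not analyze the data-driven selector of \citep{wu}.

Gaussian noise, a smooth embedding and a Lipschitz density are stronger conditions than the corresponding sampling assumptions in \citep{wu}. They take the place of its hypotheses on the pilot and on the learned and oracle graphs. The upper and lower exponents differ when $m\ge3$ and $s<1$. For $m=1$ we do not exploit smoothness beyond Lipschitz. Proposition \ref{prop:eta} concerns the sequence \eqref{eq:tuning}, not every possible tuning.

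\section{Conclusion}

The oracle frontier can be approached from features and treatment alone, at every relevance floor and with a single first-stage fit. Percentile-adaptive conductance does this at the minimax exponent for piecewise Lipschitz first stages in every dimension. It succeeds by breaking a thin band around each jump into small clusters, which does not require it to recover the oracle graph.

\appendix
\section{Proofs}\label{app:proofs}

Constants $c,C>0$ and $o(1)$ terms depend only on the fixed quantities in the assumptions and the algorithm, and not on $g\in\Gcal$. The exponent in $K^{o(1)}$ may have either sign. ``With high probability'' means with probability tending to one.

\subsection{Finite-Sample Proofs}

\begin{proof}[Proof of Proposition \ref{prop:slack}]
Let $\theta=\arccos\rho_n$ and $\varphi_0=\arcsin\sqrt{q_0}$, so that $F_{\rho_n}(q_0)=\sin^2\{(\varphi_0-\theta)_+\}$.

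(a) Let $\hat\theta$ be the angle between $e_x$ and $\hat e$. Put $\varphi=\max\{\varphi_0,\hat\theta\}$, $y=\sin\theta-\langle e_v,e_\perp\rangle\ge0$ and $\delta=\|\hat e-e_v\|_2$. Then
\[
\delta^2/2=1-\cos(\hat\theta-\theta)+y\sin\hat\theta ,
\]
so $2y\le\delta^2/\sin\hat\theta$ and $\sin^2(\hat\theta-\theta)\le\delta^2$. Moreover,
\[
p_n(\hat\bv(q_0))=1-\{\cos(\varphi-\theta)-y\sin\varphi\}^2\le\sin^2(\varphi-\theta)+2y .
\]
If $\varphi=\varphi_0\ge\theta$, the first term is $F_{\rho_n}(q_0)$. Otherwise $|\varphi-\theta|\le|\hat\theta-\theta|$, and the first term is at most $\delta^2$. Since $\sin^2\hat\theta=q_n(\hat\bv)$, the bound follows.

(b) Let $D=\dist(e_v,\spn(e_x,w^\circ))$. If $\varphi_0\le\theta$, the slack is $p_n(w)\ge D^2$. Otherwise rescale $w^\circ$ to the form $\cos\varphi\,e_x+\sin\varphi\,e$, with $e\perp e_x$ a unit vector and $\varphi_0\le\varphi\le\pi/2$. We have
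\[
|\langle e_v,e\rangle|=(\sin^2\theta-D^2)^{1/2}\le\sin\theta-\frac{D^2}{2\sin\theta}.
\]
Hence $|\langle e_v,w^\circ\rangle|\le\cos(\varphi_0-\theta)-D^2/2$. The slack is then at least $\cos(\varphi_0-\theta)D^2/2\ge(\sin\theta)D^2/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:energy}]
The vector $e=\hat\bg-\phi$ satisfies $S^{-1}e=\bv+(\bg-\phi)-\lambda L(W)\phi$. Take the inner product with $e$, note that $e^\top S^{-1}e=\|e\|_W^2$, and apply Cauchy--Schwarz to each term.
\end{proof}

\subsection{The Sample Graph}

Write $\Lraw_A=D_A-A$ and $E_A(w)=w^\top\Lraw_Aw$, and likewise for other weights. Let $d_i$ and $\bar d$ be the degrees and the mean degree of $A$. Put $\avg_iw=d_i^{-1}\sum_jA_{ij}w_j$ and $\iota=K^{-1/(8m)}$.

The \emph{chart at $i$} is $t\mapsto\exp_{Z_i}(\eps t)$ for $|t|\le c_0/\eps$, where $c_0$ is small and fixed. In it, $t_j$ is the coordinate of $Z_j$ and $B_r$ is the ball of radius $r$ about the origin. Cover each chart, apart from its rim, by grid cubes of side $\iota$. Let $\Omega_0$ be the following design event.
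\begin{itemize}
\item In every chart, every cube of design probability $\pi$ contains between $(1-\iota)n\pi$ and $(1+\iota)n\pi$ points.
\item For distinct $i,j,k$ with $d(Z_i,Z_j)\le c_0$, the numbers $|Z_i-Z_j|^2$ and $|Z_i-Z_k|^2$ differ by at least $n^{-8}$.
\end{itemize}
There are polynomially many cubes, each with $n\pi\asymp K^{7/8}$. Given the chart center, each fails with probability at most $2e^{-cK^{5/8}}$ by Chernoff's bound. Each triple fails with probability $O(n^{-4})$, because $Z_k$ must lie in a shell of that thickness. Hence $\Pbb(\Omega_0)\to1$. We work on $\Omega_0$ from now on.

\paragraph{Weights and degrees}
On $B_{\tau^3}$, the density is constant and ambient distances equal $\eps$ times chart distances, up to relative errors $o(\iota)$. Counting cubes shows that the $K$-th neighbor of any vertex in $B_{2\tau^2}$ is at chart distance $\varrho+O(\iota)$, where $\varrho=\{f(Z_i)|B_1|\}^{-1/m}$. Consequently all pairs within $c\eps$ are edges, all edges are shorter than $C\eps$, each vertex has $\asymp K$ neighbors, $b\asymp\eps$, and edge weights lie in $[c,1]$. Set
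\[
\beta=\eps^2/b^2,\qquad k(t)=e^{-\beta|t|^2}1\{|t|\le\varrho\},\qquad \kappa=\frac1{2m}\int k(t)|t|^2dt .
\]
The pair $(\beta,\varrho)$ stays in a compact subset of $(0,\infty)^2$, and
\begin{equation}
d_i=Kf(Z_i)\Bigl\{\int k+O(\iota)\Bigr\},\qquad
\sum_jA_{ij}t_jt_j^\top=Kf(Z_i)\{2\kappa I+O(\iota)\}.
\label{eq:moments}
\end{equation}
As a function of $f(Z_i)$, the product $f(Z_i)\int k$ increases, since it is the mean of $e^{-\beta|t|^2}$ over $B_\varrho$. The factor $\int k$ decreases. Therefore
\begin{equation}
d_{\max}/d_{\min}\le(1+o(1))f_+/f_- .
\label{eq:ratio}
\end{equation}

\paragraph{The pilot}
The matrix $T$ is symmetric, has nonnegative entries, and has row sums one. With $\tau_i=\tau d_i/\bar d\asymp\tau$, its defining equation reads
\begin{equation}
(Tw)_i-\avg_i(Tw)=\{w_i-(Tw)_i\}/\tau_i .
\label{eq:row}
\end{equation}
Taking $w$ to be a coordinate vector gives $T_{ij}\le C/K$. Hence $\sum_jT_{ij}^2\le C/K$.

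Call $j$ a \emph{core} vertex if $|v_j|\le\sigma$. Let $\Omega_1\subset\Omega_0$ be the event that at least half the points in every cube are core. Let $\Omega\subset\Omega_1$ require in addition that
\[
\|\bv\|_\infty\le2\sigma\sqrt{\log n},\qquad \|T\bv\|_\infty\le K^{-1/4},
\]
and that in every cube the mean of $v_j$ lies in $[-\iota,\iota]$ and the mean of $v_j^2$ is at most $2\sigma^2$. Binomial, Gaussian and chi-square tail bounds give $\Pbb(\Omega)\to1$.

\paragraph{Step functions}
Split each cube into cells $Q_j$ of equal volume, one for each of its points. Let $[w]$ equal $w_j$ on $Q_j$. All cells have volume $\asymp1/K$. On $B_{\tau^2}$ they have volume $(1+O(\iota))/K_i$, where $K_i=Kf(Z_i)$. On $Q_j\times Q_l$ define
\[
\hat k(t,t')=\frac{A_{jl}}{K_i^2|Q_j||Q_l|},
\]
reading $A_{jj}$ as $1$ in this formula only. On $B_{\tau^2}$ this kernel is symmetric and bounded. It is at least $c$ when $|t-t'|\le c$, it vanishes when $|t-t'|>C$, and
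\begin{equation}
\sup_t\int|\hat k(t,t')-k(t-t')|\,dt'\le C\iota .
\label{eq:kernel}
\end{equation}
Indeed, the two kernels differ by $O(\iota)$ outside a shell of width $O(\iota)$. For $\Phi=[Tw]$, equation \eqref{eq:row} becomes
\begin{equation}
H(t):=\int\hat k(t,t')\{\Phi(t)-\Phi(t')\}dt'
=\frac{\bar d\,(1+O(\iota))}{K_i\tau}\,([w]-\Phi)(t).
\label{eq:nonlocal}
\end{equation}

For any function $\Phi$, let $|\Phi|_r$ be its root mean square on $B_r$, and let $\osc_r\Phi$ be the same quantity after subtracting its mean on $B_r$. Let $J$ be a smooth probability density supported in a small fixed ball $B_c$. Since $\int J=1$ and $\int\nabla J=0$, Cauchy--Schwarz gives
\begin{equation}
|\Phi-J*\Phi|^2(t)+|\nabla J*\Phi|^2(t)\le C\int_{|t-t'|\le c}\{\Phi(t)-\Phi(t')\}^2dt'.
\label{eq:mollify}
\end{equation}
The Poincar\'e inequality for $J*[w]$ now yields, for $r$ between any fixed positive constant and $c_0/(2\eps)$,
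\begin{equation}
(\osc_r[w])^2\le Cr^{2-m}K^{-2}\sum_{\text{edges }jl\text{ in }B_{r+1}}(w_j-w_l)^2 .
\label{eq:poincare}
\end{equation}
On $\Omega_1$ the same holds with cells and edges formed from core vertices only.

Finally, $\avg_jw$ is the integral of $[w]$ against a bounded probability density within $L^1$ distance $O(\iota)$ of $k(\cdot-t_j)/\int k$. So for a fixed large $r_*$ and every neighbor $j$ of $i$,
\begin{equation}
|\avg_iw-\avg_jw|\le C(\iota+|t_j|)^{1/2}\osc_{r_*}[w].
\label{eq:avg}
\end{equation}

\subsection{Local Regularity of the Pilot}

Let $\varsigma=K^{-1/2}\tau^{-3/4}$ if $m=1$, and $\varsigma=K^{-1/2}\tau^{-1}$ if $m\ge2$.

\begin{lemma}[Pilot slopes]\label{lem:slope}
On $\Omega_0$, the following hold in the chart at $i$.
\begin{enumerate}
\item[(a)] Uniformly in $i$ and $w$, $\osc_{r_*}[Tw]\le K^{o(1)}\varsigma\|w\|_2$.
\item[(b)] Take a sequence of designs, vertices $i$ and vectors $w$ with $\|w\|_\infty\le\log n$, $\|Tw\|_\infty\le C$, and $|[w]|_r\le C$ for $1\le r\le\tau$. Suppose $[w](\sqrt\tau\,\cdot)$ converges weakly in $L^2_{\rm loc}$ to a function equal to distinct constants $g_\pm$ on half-spaces $\{\pm\nu\cdot t>0\}$. Let $a_i$ be the gradient of the best affine approximation of $[Tw]$ in $L^2(B_1)$. Then, uniformly over neighbors $j$ of $i$,
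\begin{equation}
|a_i|=\tau^{-1/2}K^{o(1)},\qquad (Tw)_j-(Tw)_i=a_i\cdot(t_j-t_i)+o(|a_i|).
\label{eq:slope}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We pass to subsequences freely. In particular, $\beta$, $\varrho$ and $\bar d/K_i$ may be assumed to converge.

\emph{Step 1: compactness.} Let $\Phi$ and $H$ be related by the integral in \eqref{eq:nonlocal}. Suppose $r\to\infty$ with $r\le\tau$, that $\Phi(r\,\cdot)$ is bounded in $L^2(B_1)$, and that $r^2H(r\,\cdot)$ converges weakly in $L^2(B_1)$ to $H_\infty$. We claim that a subsequence of $\Phi(r\,\cdot)$ converges in $L^2_{\rm loc}(B_1)$ to a solution of $-\kappa\Delta\Phi_\infty=H_\infty$.

Let $\chi=\chi_0(\cdot/r)$ with $\chi_0\in C_c^\infty(B_1)$. Symmetry of $\hat k$ gives
\begin{align*}
&\iint\hat k\,\{(\chi\Phi)(t)-(\chi\Phi)(t')\}^2\\
&\qquad=2\int\chi^2\Phi H+\iint\hat k\,\Phi(t)\Phi(t')\{\chi(t)-\chi(t')\}^2\le Cr^{m-2}.
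\end{align*}
By \eqref{eq:mollify}, the rescaled function $\chi\Phi$ is within $O(1/r)$ in $L^2$ of a sequence bounded in the Sobolev space $W^{1,2}$. Rellich's theorem gives compactness.

Splitting each increment into a fixed number of equal steps extends the last display to the kernel $1\{|t-t'|\le C\}$. Take a test function $\psi=\psi_0(\cdot/r)$, and choose $\chi_0=1$ near the support of $\psi_0$. In the identity
\[
2\int H\psi=\iint\hat k\,\{\Phi(t)-\Phi(t')\}\{\psi(t)-\psi(t')\},
\]
replacing $\hat k$ by $k$ costs $O(\iota^{1/2}r^{m-2})$, by \eqref{eq:kernel} and Cauchy--Schwarz. After that replacement, the right side is
\[
2\iint\Phi(t)k(y)\{\psi(t)-\psi(t+y)\}\,dy\,dt=-2\kappa\int\Phi\,\Delta\psi+o(r^{m-2}).
\]
Dividing by $r^{m-2}$ proves the claim.

\emph{Step 2: one change of scale.} Let $P_r$ be the best affine approximation of $\Phi$ in $L^2(B_r)$. Put $a(r)=|\nabla P_r|$ and $e(r)=|\Phi-P_r|_r/r$.

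Consider first a solution of $-\kappa\Delta\Phi_\infty=H_\infty$ in $B_1$. Subtract the solution with zero boundary values and apply the interior second-derivative estimate to the harmonic remainder. This gives constants $\vartheta\in(0,1/4]$ and $C_1$ for which the quantities of $\Phi_\infty$ satisfy
\[
e(\vartheta)\le\tfrac14e(1)+\tfrac12C_1|H_\infty|_1 .
\]
We claim that for each $\delta>0$ there is $r_0\ge r_*$ such that, for large $n$ and $r_0\le r\le\sqrt\tau$,
\begin{equation}
e(\vartheta r)\le\tfrac12e(r)+\delta a(r)+C_1r|H|_r,\qquad
|a(\vartheta r)-a(r)|\le C_2e(r).
\label{eq:step}
\end{equation}
The second inequality holds with $C_2=C_2(m,\vartheta)$, because $P_{\vartheta r}-P_r$ is the affine projection of $\Phi-P_r$ on $B_{\vartheta r}$.

If the first fails, it fails along a sequence with $n,r\to\infty$. Subtract the mean of $\Phi$ on $B_r$ and normalize so that $e(r)+a(r)+r|H|_r=1$. Let the three terms converge to $e_\infty,a_\infty,h_\infty$. Step 1 applied to $\Phi/r$, together with weak lower semicontinuity, gives
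\[
\tfrac12e_\infty+\delta a_\infty+C_1h_\infty\le\lim e(\vartheta r)\le\tfrac14e_\infty+\tfrac12C_1h_\infty .
\]
All three limits must then vanish, a contradiction.

\emph{Step 3: proof of (a).} By \eqref{eq:step}, $N(r)=a(r)+2C_2e(r)$ satisfies
\[
N(\vartheta r)\le(1+2C_2\delta)N(r)+Cr|H|_r .
\]
Iterate over the $O(\log\tau)$ radii $r_0\vartheta^{-j}\le\sqrt\tau$. Since $\delta$ is arbitrary,
\[
\osc_{r_*}\Phi\le\tau^{o(1)}\Bigl\{\tau^{-1/2}|\Phi|_{\sqrt\tau}+\sup_{1\le r\le\sqrt\tau}r|H|_r\Bigr\}.
\]
For $\Phi=[Tw]$, both $|\Phi|_r$ and $\tau|H|_r$ are at most $C(Kr^m)^{-1/2}\|w\|_2$. The expression in braces is therefore at most $C\varsigma\|w\|_2$. Finally, $\tau^{o(1)}=K^{o(1)}$.

\emph{Step 4: the slope persists.} Assume the hypotheses of (b). By Step 1 on arbitrarily large balls, $\Phi(\sqrt\tau\,\cdot)$ converges in $L^2_{\rm loc}(\R^m)$ to a bounded solution of
\[
-\Delta\Phi_\infty=c_*^2(g_\infty-\Phi_\infty),
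\]
where $c_*>0$ and $g_\infty$ is the limiting step function. The Fourier transform shows that the bounded solution is unique. Thus
\[
\Phi_\infty(t)=\frac{g_++g_-}2+\frac{g_+-g_-}2\operatorname{sgn}(\nu\cdot t)\bigl(1-e^{-c_*|\nu\cdot t|}\bigr).
\]
Its gradient is Lipschitz and is nonzero at the origin.

We also have $|H|_r\le C_3/\tau$ for $1\le r\le\tau$. Fix a small $\delta$ with $4C_2\delta\le1/8$. If $c_\delta$ is small enough and $n$ is large, every $r\in[\vartheta c_\delta\sqrt\tau,c_\delta\sqrt\tau]$ satisfies $a(r)\asymp\tau^{-1/2}$ and
\begin{equation}
e(r)\le4\delta a(r),\qquad C_1C_3r/\tau\le\delta a(r)/2 .
\label{eq:cone}
\end{equation}
Under \eqref{eq:cone}, the inequalities \eqref{eq:step} give
\[
|a(\vartheta r)/a(r)-1|\le4C_2\delta\le\tfrac18,\qquad e(\vartheta r)\le\tfrac72\delta a(r)\le4\delta a(\vartheta r).
\]
So \eqref{eq:cone} passes from $r$ to $\vartheta r$. It therefore holds at all radii $r_0\vartheta^{-j}\le c_\delta\sqrt\tau$, and at these radii
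\begin{equation}
a(r_0)=\tau^{-1/2+O(\delta)},\qquad a(r)\le(r/r_0)^{1/2}a(r_0).
\label{eq:growth}
\end{equation}

\emph{Step 5: the scale of one edge.} Let $\Psi$ be $\Phi$ minus its mean on $B_{r_0}$, divided by $a(r_0)$. Telescoping the means and using \eqref{eq:cone}--\eqref{eq:growth} gives $|\Psi|_r\le Cr^{3/2}$ for $r_0\le r\le\vartheta c_\delta\sqrt\tau$. Let $\Psi_\infty$ be a weak $L^2_{\rm loc}$ limit. Since $|H|\le C\log n/\tau=o(a(r_0))$ for small $\delta$,
\[
\Psi(t)=\frac{\int\hat k(t,t')\Psi(t')\,dt'+o(1)}{\int\hat k(t,t')\,dt'} .
\]
Translates of $k$ by a bounded set of vectors form a precompact subset of $L^2$. With \eqref{eq:kernel}, this shows that $\Psi$ converges locally uniformly and that $\Psi_\infty=k*\Psi_\infty/\int k$.

The Fourier transform of $k$ equals $\int k$ only at the origin. Hence the tempered distribution $\Psi_\infty$ has Fourier support in $\{0\}$ and is a polynomial. The growth bound makes it affine, and the normalization gives $|\nabla\Psi_\infty|=1$. This proves the expansion in \eqref{eq:slope} and shows that $|a_i|=(1+o(1))a(r_0)$. Since $\delta$ can be arbitrarily small, \eqref{eq:growth} gives the size of $a_i$.
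\end{proof}

On $\Omega$, \eqref{eq:slope} holds for $w=\bx$ uniformly over exposed vertices. Indeed, take any sequence of samples in $\Omega$ and exposed vertices. The bounds required in (b) are part of $\Omega$. The rescaled noise tends weakly to zero, because its cube means tend to zero and its mean squares are bounded. Since $K\ll\sqrt\tau\ll\tau$, Assumption \ref{ass:g}(iii) makes a subsequence of $[\bg](\sqrt\tau\,\cdot)$ converge to a nonconstant step function with interface through the origin.

\subsection{The Percentile Rule}

Call a vertex \emph{far} if its distance to $\Gamma$ is at least $\tau^2\eps$, and call an edge far if both endpoints are. Define comparison weights $W^-$ as follows.
\begin{itemize}
\item If $m=1$, put $W^-_{ij}=1$ on far edges joining consecutive points of the closed curve $\Mcal$.
\item If $m\ge2$, use \eqref{eq:p} to fix $\varpi$ with $(f_+/f_-)^2/\chi_p<\varpi<1$. On far edges with a core endpoint, put $W^-_{ij}=\exp\{-\varpi\max(v_i^2,v_j^2)/(2\sigma^2)\}$.
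\end{itemize}
All other entries are zero.

\begin{lemma}[Percentile scale]\label{lem:percentile}
With high probability, $\bar d_W\asymp K$, $\gamma\le K^{-1/2}\tau^{-3/2}$, and $W\ge cW^-$ entrywise.
\end{lemma}

\begin{proof}
A fixed positive fraction of edges have $W_{ij}\ge A_{ij}/e$, so $\bar d_W\asymp K$. By Assumption \ref{ass:g}(ii), the fraction of edges that are not far is $o_p(1)$.

By \eqref{eq:row}, row $i$ of $T$ is the law of the endpoint of a graph walk from $i$ that stops with probability at least $c/\tau$ at each step. The walk exceeds $\tau^{3/2}$ steps with probability at most $e^{-c\sqrt\tau}$. Hence $|(T\bg)_i-g(Z_i)|\le C(\tau^2\eps)^s+C/n$ at far vertices. Combining this with \eqref{eq:row} for $\bv$ gives, uniformly over far edges on $\Omega$,
\begin{equation}
\tilde x_i-\tilde x_j=\frac{v_i}{\tau_i}-\frac{v_j}{\tau_j}+\xi_{ij}+o(1/\tau),\qquad
\xi_{ij}=\avg_i(T\bv)-\avg_j(T\bv).
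\label{eq:contrast}
\end{equation}
Given the design, $\xi_{ij}$ is a linear functional of $\bv$, whose norm is bounded by \eqref{eq:avg} and Lemma \ref{lem:slope}(a). Since $\sqrt{\log n}\le K^{1/20}$, a Gaussian union bound gives, with high probability for all edges,
\begin{equation}
|\xi_{ij}|\le(\iota+|t_j|)^{1/2}K^{1/20+o(1)}\varsigma .
\label{eq:xi}
\end{equation}

\emph{The case $m\ge2$.} Here $\xi_{ij}=o(1/\tau)$. Given the design, $\tau(v_i/\tau_i-v_j/\tau_j)$ is centered Gaussian, with variance between $2\sigma^2(\bar d/d_{\max})^2$ and $C$. These variables are independent on disjoint edges. The fraction of them in any given interval therefore has variance $O(1/n)$. It follows that, with high probability,
\[
(1-o(1))\,2\sigma^2\chi_p(\bar d/d_{\max})^2\le\tau^2\gamma\le C .
\]
On a far edge with $j$ core, \eqref{eq:contrast} gives $\tau|\tilde x_i-\tilde x_j|\le(\bar d/d_{\min})(|v_i|+2\sigma)$. By \eqref{eq:ratio} and the choice of $\varpi$,
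\[
(\tilde x_i-\tilde x_j)^2/\gamma\le\varpi v_i^2/(2\sigma^2)+C .
\]
This proves both remaining claims.

\emph{The case $m=1$.} The terms other than $\xi_{ij}$ in \eqref{eq:contrast} are now $o(\varsigma/K)$. All far contrasts are at most $K^{1/20+o(1)}\varsigma$, which gives the upper bound on $\gamma$. Consecutive points have $|t_j|\le2\iota=2K^{-1/8}$, so their far contrasts are at most $K^{-1/80+o(1)}\varsigma$. It suffices to show that $\sqrt\gamma\ge K^{-1/100}\varsigma$ with high probability.

In the chart at $i$, apply Lemma \ref{lem:slope}(b) to the indicator $w$ of $\{0<t_j<\sqrt\tau\log K\}$. It has $\|w\|_2^2\le CK\sqrt\tau\log K$. For fixed $y>0$, on every edge with $|t_j|\ge y$, the functional $w\mapsto(Tw)_j-(Tw)_i$ therefore has norm at least $K^{o(1)}\varsigma$. Given the design, the Gaussian variable $\tilde x_j-\tilde x_i$ has modulus at most $K^{-1/100}\varsigma$ with probability $o(1)$. Edges with $|t_j|<y$ make up a fraction at most $Cy$. Choose $Cy<p/200$ and apply Markov's inequality.
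\end{proof}

\subsection{Proof of Proposition \ref{prop:paths}}

By Lemma \ref{lem:percentile}, nonflat edges have weight at most $e^{-\sqrt K}\le n^{-10}$.

Fix distinct indices $i_0,\dots,i_\ell$. Condition on $\bv$ and on all design points except $Z_{i_1},\dots,Z_{i_\ell}$, which we call \emph{moving}. Use the chart at $i_0$. Let $\mathcal B\subset(\R^m)^\ell$ be the set of positions of the moving points for which $\Omega$ holds and $i_0,\dots,i_\ell$ is a flat path of exposed vertices. Then $\mathcal B\subset(B_{C\ell})^\ell$. We bound its volume.

On $B_{C\ell}$, charts at different path vertices differ by a rigid motion up to $o(1)$. So \eqref{eq:slope} and \eqref{eq:moments} hold at each path vertex in the present chart, with $t_j-t_i$ as the displacement.

\emph{Step 1: partition into classes.} Classify the configurations in $\mathcal B$ by the following data:
\begin{enumerate}
\item[(1)] all $K$-nearest-neighbor lists;
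\item[(2)] $\log b$ and $\log\bar d$, rounded to multiples of $n^{-10}$;
\item[(3)] for each moving point, its cube in a grid of small fixed side $\zeta_0\le1$;
\item[(4)] for each moving point $i$, a coordinate axis along which $a_i$ has a component of modulus at least $|a_i|/\sqrt m$.
\end{enumerate}
Items (2)--(4) take at most $Cn^{20}(C\ell)^{m\ell}$ values.

For (1) we use Warren's theorem \citep{warren}: $N$ real polynomials of degree at most $D$ in $J\le N$ variables have at most $(4eDN/J)^J$ sign patterns without zero entries. Only the lists of vertices in a ball $B_{C\ell}$ can vary over $\mathcal B$. They are determined by the signs of $|Z_i-Z_j|^2-|Z_i-Z_k|^2$ for triples in a slightly larger ball, which contains at most $CK\ell^m\le K^{2m}$ points.

Replace the exponential map by its Taylor polynomial of degree $9m$. This changes these differences by $o(n^{-8})$, so their signs are preserved on $\Omega_0$. We obtain at most $K^{6m}$ polynomials of degree at most $18m$ in $m\ell$ variables. Hence (1) takes at most $K^{7m^2\ell}$ values, and the total number of classes is at most
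\begin{equation}
Cn^{20}K^{(7m^2+m)\ell}.
\label{eq:classes}
\end{equation}

\emph{Step 2: compare two configurations.} Take two configurations in one class that differ only by displacing each moving point along its assigned axis. Let $\zeta\le\zeta_0$ be the largest displacement. We will show that
\begin{equation}
\zeta\le K\tau^{-1/4}.
\label{eq:thin}
\end{equation}
Let $\bx,b,\bar d,A,\tilde\bx,a_i$ belong to the first configuration. Let $A'$ be the weights at the second positions, computed with the bandwidth $b$. Put
\[
T'=\{I+(\tau/\bar d)\Lraw_{A'}\}^{-1},\qquad w=T'\bx-\tilde\bx .
\]

The vector $T'\bx$ differs from the actual second pilot for two reasons. First, $b$ and $\bar d$ have relative errors $O(n^{-10})$. By the resolvent identity, this changes the pilot by $O(n^{-9})$ in supremum norm. Second, the treatment vector changes by a vector $z$ with $\|z\|_1\le2C_g\ell$. Summing the equation for $T'z$ over a superlevel set of $T'z$ gives, for every edge $ij$,
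\[
(\tau/\bar d)A'_{ij}|(T'z)_i-(T'z)_j|\le\|z-T'z\|_1\le2\|z\|_1 .
\]
So this changes edge contrasts by $O(K\ell/\tau)$. Both paths are flat, and hence
\begin{equation}
|w_i-w_j|\le3\tau^{-3/4}\quad\text{on each path edge.}
\label{eq:wflat}
\end{equation}

Subtracting the two resolvent equations gives
\begin{equation}
(\bar d/\tau)w+\Lraw_{A'}w=u,\qquad u_i=\sum_j(A'_{ij}-A_{ij})(\tilde x_j-\tilde x_i).
\label{eq:w}
\end{equation}
Let $\Lambda=\max|a_i|=\tau^{-1/2}K^{o(1)}$, with the maximum taken over path vertices. At most $C\ell K$ weights change, each by at most $C\zeta$. The pilot contrasts on those edges are at most $C\Lambda$. Pairing \eqref{eq:w} with $w$ and applying Cauchy--Schwarz over edges gives
\[
(\bar d/\tau)\|w\|_2^2+E_{A'}(w)\le C\ell K\zeta^2\Lambda^2 .
\]
Let $d_i'$ and $\avg_i'$ refer to $A'$. By \eqref{eq:poincare} and \eqref{eq:avg} in the second configuration, every edge $ij$ then satisfies
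\[
|\avg'_iw-\avg'_jw|+|w_i|/\tau\le C\zeta\Lambda(\ell/K)^{1/2}.
\]
Row $i$ of \eqref{eq:w} reads $u_i/d_i'=w_i-\avg_i'w+O(|w_i|/\tau)$. At $i_0$ at most $\ell$ weights change, so $|u_{i_0}|\le C\ell\zeta\Lambda$. Summing differences along the path and using \eqref{eq:wflat}, we obtain for every path vertex
\begin{equation}
|u_i|/K\le C\ell\tau^{-3/4}+C\zeta\Lambda\ell^{3/2}K^{-1/2}.
\label{eq:uupper}
\end{equation}

Now take a moving vertex $i$ whose displacement $y$ has length $\zeta$. For each neighbor $j$ that is not moving,
\[
A'_{ij}-A_{ij}=A_{ij}\{2\beta\,y\cdot(t_j-t_i)+(O(\zeta_0)+o(1))\zeta\}.
\]
There are only $\ell=o(K)$ moving neighbors. Thus \eqref{eq:slope} and \eqref{eq:moments} give
\[
u_i/K=4\beta\kappa f(Z_i)\,y\cdot a_i+(O(\zeta_0)+o(1))\zeta|a_i| .
\]
The choice of axis ensures $|y\cdot a_i|\ge\zeta|a_i|/\sqrt m$. For small $\zeta_0$, therefore,
\[
|u_i|/K\ge c\zeta|a_i|=\zeta\tau^{-1/2}K^{o(1)} .
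\]
Since $\ell^{3/2}K^{-1/2}\le CK^{-7/20}$, the last term of \eqref{eq:uupper} can be absorbed into this lower bound. This proves \eqref{eq:thin}.

\emph{Step 3: union bound.} By \eqref{eq:thin}, each section of a class along its $\ell$ assigned axes lies in a cube of side $K\tau^{-1/4}$. By Fubini's theorem and item (3), the class has volume at most $(K\tau^{-1/4})^\ell$. Each moving point has density at most $C\eps^m=CK/n$ in the chart. There are at most $n^{\ell+1}$ choices of indices. With \eqref{eq:classes}, the probability that $\Omega$ holds and such a path exists is at most
\[
Cn^{21}\bigl(CK^{7m^2+m+2}\tau^{-1/4}\bigr)^\ell\le Cn^{21}K^{-\ell}\longrightarrow0 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}}

We bound the three terms of Proposition \ref{prop:energy}.

\emph{The comparison vector.} Let $h=\sqrt\lambda\,\eps$, so that $h^{2s}=K^{2s/m}n^{-\alpha}$. Define
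\[
g_h(z)=\inf_{z'}\{g(z')+C_gh^{s-1}d(z,z')\},
\]
where $z'$ ranges over the region of $z$. Then $|g_h-g|\le C_gh^s$, and $g_h$ is $C_gh^{s-1}$-Lipschitz on each region.

Call an edge a \emph{regular crossing} if its endpoints lie in different regions and both are at distance at least $2\tau\eps$ from $\Gamma_0$. The geodesic between its endpoints meets $\Gamma$. Since $C\ell\le K$, all vertices within $\ell$ graph steps of either endpoint are exposed. By Proposition \ref{prop:paths}, with high probability the component of each such endpoint in the graph of flat edges stays within $\ell$ steps of it.

Let $\mathcal C$ be the union of these components. It lies within $K\eps$ of $\Gamma$, so $|\mathcal C|=O_p(nK\eps)$. Put $\phi_i=0$ on $\mathcal C$ and $\phi_i=g_h(Z_i)$ elsewhere. Then
\[
\|\bg-\phi\|_2^2=O_p\{n(h^{2s}+K\eps)\}=O_p(nR_n).
\]
There are four kinds of edges.
\begin{itemize}
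\item Edges inside $\mathcal C$ contribute no energy.
\item Edges with exactly one endpoint in $\mathcal C$ are nonflat and have weight at most $n^{-10}$.
\item Other edges within one region have $|\phi_i-\phi_j|\le C\eps h^{s-1}$.
\item All remaining edges lie within $3\tau\eps$ of $\Gamma_0$. There are $O_p(nK\tau^2\eps^2)$ of them.
\end{itemize}
Since $\bar d_W\asymp K$,
\begin{equation}
\lambda\phi^\top L(W)\phi=O_p\{n(h^{2s}+\tau^2h^2)\}=O_p(nR_n).
\label{eq:phi}
\end{equation}

\emph{The noise term.} By Lemma \ref{lem:percentile}, with high probability
\[
S\preceq G:=\{I+c(\lambda/K)\Lraw_{W^-}\}^{-1}.
\]
Both $G$ and the event $\Omega_1$ depend only on the design and on the moduli $|v_i|$. The signs of the $v_i$ are independent of these. Hence
\begin{equation}
\E[1_{\Omega_1}\bv^\top G\bv]=\sum_i\E[1_{\Omega_1}v_i^2G_{ii}].
\label{eq:signs}
\end{equation}
Now $G_{ii}\le1$ is the maximum of $w_i^2$ subject to $w^\top G^{-1}w\le1$. This constraint implies $\|w\|_2\le1$ and $E_{W^-}(w)\le CK/\lambda$. Put $\delta_i=\min\{1,d(Z_i,\Gamma)\}$, so that $\Pbb(\delta_i\le r)\le Cr$. Vertices with $\delta_i<2\tau^2\eps$ contribute $O(n\tau^2\eps)$ to \eqref{eq:signs}. Consider any other vertex on $\Omega_1$.

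If $m=1$, a run of $N\asymp\min\{\sqrt\lambda,n\delta_i\}$ consecutive far points starts at $i$. Comparing $w_i$ with the mean over that run gives $w_i^2\le2/N+2NE_{W^-}(w)$. Therefore
\[
G_{ii}\le C\{K\lambda^{-1/2}+(n\delta_i)^{-1}\}.
\]

If $m\ge2$, form $[w]$ from the core vertices in the chart at $i$, and let $\mu_r$ be its mean on $B_r$. Choose a small fixed $r_1$ and a dyadic multiple $R$ of $r_1$ with $R\asymp\min\{\sqrt\lambda,\delta_i/\eps\}$, small enough that $B_{R+1}$ lies in the chart and contains only far vertices. Cells meeting $B_{r_1}$ belong to $i$ or its neighbors, so
\[
(w_i-\mu_{r_1})^2\le Ce^{\varpi v_i^2/(2\sigma^2)}E_{W^-}(w)/K .
\]
Far edges between core vertices have $W^-_{jl}\ge c$. By \eqref{eq:poincare} and $m\ge2$, we have $|\mu_r-\mu_{2r}|\le CE_{W^-}(w)^{1/2}/K$ at each of the $O(\log n)$ dyadic scales. Also $\mu_R^2\le C/(KR^m)\le C/R^2$. Since $\log^2n\le K$,
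\[
G_{ii}\le C\bigl\{\lambda^{-1}e^{\varpi v_i^2/(2\sigma^2)}+(\eps/\delta_i)^2\bigr\}.
\]

Because $\varpi<1$, the expectation of $v_i^2e^{\varpi v_i^2/(2\sigma^2)}$ is finite. On $\{\delta_i\ge2\tau^2\eps\}$, the terms involving $\delta_i$ have expectation $O(\eps)$ in both cases. So \eqref{eq:signs} and Markov's inequality yield
\begin{equation}
\bv^\top S\bv=O_p\{n(K\lambda^{-\bar m/2}+\tau^2\eps)\}=O_p(nR_n),
\label{eq:noise}
\end{equation}
where we used $\lambda^{-\bar m/2}=n^{-\alpha}$ and $\alpha\le1/m$.

\emph{Conclusion.} Proposition \ref{prop:energy} gives
\begin{equation}
\|\hat\bg-\phi\|_W^2=O_p(nR_n).
\label{eq:final}
\end{equation}
Since $\hat\bv-\bv=\bg-\hat\bg$, the first assertion follows. The law of large numbers gives
\[
\langle e_x,e_v\rangle=\frac{\sigma}{\{\sigma^2+\Var g(Z)\}^{1/2}}+o_p(1),
\]
and the leading term is bounded away from $0$ and $1$. Also $\|\hat e-e_v\|_2^2=O_p(R_n)=o_p(1)$. Proposition \ref{prop:slack}(a) now gives the second assertion. \qed

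\subsection{Proof of Theorem \ref{thm:lower}}

Fix a smooth domain inside one coordinate patch, with a flat boundary piece in those coordinates, and let $g_0$ be its indicator. We use functions $g=g_0+\sum_{k\le N}\zeta_k\psi_k$, where the $\zeta_k$ are independent fair bits and the $\psi_k$ have disjoint supports. There are two choices.
\begin{itemize}
\item \emph{Interior bumps.} The $\psi_k$ are smooth, of width $h$ and height $h^s$, and lie well inside the domain. Here $N\asymp h^{-m}$.
\item \emph{Boundary bumps}, for $m\ge2$. Each $\psi_k$ is the indicator of the set between the flat piece and the graph of a smooth outward bump of width $h$ and height $h/\log n$. Here $N\asymp h^{1-m}$.
\end{itemize}
For $h\ge1/n$, the normal of the perturbed boundary has modulus of continuity at most $Cr+C\min\{r/h,1\}/\log n\le C/\log(1/r)$. Both families therefore lie in $\Gcal$ when $C_g$ is large. Below, $\psi_k$ also denotes the vector of sample values.

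(a) Take $h=n^{-1/(2s+m)}$ for interior bumps and $h=(\log n/n)^{1/m}$ for boundary bumps. Then $N/n$ is at least $cn^{-2s/(2s+m)}$ and $cn^{-1/m}/\log n$, respectively. For $m=1$ the first bound dominates, so only interior bumps are needed.

Call $k$ \emph{ambiguous} if $c\le\|\psi_k\|_2^2\le C$ and $|\langle\psi_k,\bx-\bg_0\rangle|\le C'$. With suitable constants, each index is ambiguous with probability bounded below. Hence at least $cN$ indices are ambiguous with probability at least $c$.

Condition on such data and reveal the other bits. The ambiguous bits are independent, with probabilities bounded away from $0$ and $1$. Let $\bv,\bv'$ be two conditionally independent copies of the residual. Then $\|\bv-\bv'\|_2^2\ge cN$ with conditional probability tending to one.

The space $\mathcal S=\spn(\bone,\bx,w)$ is fixed by the conditioning and has dimension at most three. The vector $\bv-\bv'$ has mean zero and covariance of bounded operator norm. Its projection on $\mathcal S$ thus has bounded second moment. By the triangle inequality, the probability that both copies lie within $c'\sqrt N$ of $\mathcal S$ tends to zero. By conditional independence, the same holds for one copy.

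With high probability, $\|\bv^\circ\|_2^2\le2\sigma^2n$ and $0<\langle e_x,e_v\rangle\le1-c$. Proposition \ref{prop:slack}(b) then gives slack at least $cN/n$ with prior probability at least $c$. This proves (a).

(b) Use boundary bumps with $h=n^{-1/(m+1)}$ and $h'=h/\log n$. In addition, translate the domain perpendicularly to its flat piece by one of $\asymp1/h'$ multiples of $h'$, chosen uniformly. Bumps belonging to different translations are disjoint. Index all of them by $k$ and put $N_k=\|\psi_k\|_2^2$. Given the design, independence of the bits and orthogonality of the $\psi_k$ give
\begin{align*}
\E\|S_0\bx-\bg\|_2^2
&\ge\sum_{k:N_k>0}\Bigl\{ch'\|(I-S_0)\psi_k\|_2^2+\frac{\sigma^2}{N_k}\|S_0\psi_k\|_2^2\Bigr\}\\
&\ge c\sum_k\min\{h'N_k,1\}.
\end{align*}
With high probability, $N_k\asymp nh^{m-1}h'$ for all $k$. Then $h'N_k\le1$ and $\sum_kN_k\asymp n$, so the last sum is at least $cnh'$. \qed

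\subsection{Proofs of Corollary \ref{cor:beta} and Proposition \ref{prop:eta}}

\begin{proof}[Proof of Corollary \ref{cor:beta}]
Write $M=M_{\hat\bv}$. Since $\hat\bv=\lambda L(W)\hat\bg$ is centered,
\[
M\bx=\hat\bg^\circ-a\hat\bv,\qquad a=\frac{\lambda\hat\bg^\top L(W)\hat\bg}{\|\hat\bv\|_2^2}=O_p(R_n),
\]
by \eqref{eq:phi} and \eqref{eq:final}. In particular, $\|M\bx-\bg^\circ\|_2^2=O_p(nR_n)$.

By \eqref{eq:noise} and \eqref{eq:final},
\[
|\langle\bv,\hat\bg-\phi\rangle|\le(\bv^\top S\bv)^{1/2}\|\hat\bg-\phi\|_W=O_p(nR_n).
\]
The function $g_h-g$ is deterministic, and $\phi$ differs from $g_h$ only on $\mathcal C$. Therefore
\[
\langle\bv,\phi-\bg\rangle=O_p(\sqrt n\,h^s+nK\eps\sqrt{\log n})=O_p(nR_n).
\]
The means of $\hat\bg-\bg$ and $\bv$ are equal, so centering changes $\langle\bv,\hat\bg-\bg\rangle$ by $O_p(1)$. Also $a\langle\hat\bv,\bv\rangle=O_p(nR_n)$. Together these bounds give $\langle M\bx-\bg^\circ,\bv\rangle=O_p(nR_n)$. Conditioning on the first-stage data gives $\langle M\bx-\bg^\circ,\boldsymbol\epsilon\rangle=O_p(\sqrt{nR_n})$.

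Insert both bounds in the partial-regression identity
\[
\hat\beta-\beta_0=\langle M\bx,\gamma_0\bv+\boldsymbol\epsilon\rangle/\|M\bx\|_2^2 .
\]
The denominator is $\|\bg^\circ\|_2^2\{1+O_p(\sqrt{R_n})\}$, and $\sqrt{R_n/n}\le R_n$. This proves the expansion. If $m=1$ and $s>1/2$, then $R_n=o(n^{-1/2})$, and the central limit theorem applies to the leading term.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:eta}]
Take $z\in\Gamma\setminus\Gamma_0$ and apply Assumption \ref{ass:g}(iii) at radius $C'\eps$, with $C'$ large. Outside a slab of width $o(\eps)$, the function $g$ varies by $o(1)$ on each half-ball. The interior of such a half-ball misses $\Gamma$, because $g$ oscillates by at least $1/C_g$ near every point of $\Gamma\setminus\Gamma_0$.

On $\Omega$ there is therefore an exposed vertex $i$ that lies, together with its neighbors, in one region and outside the band. By \eqref{eq:slope}, a neighbor $j$ in the direction of $a_i$ has contrast at least $c|a_i|>\tau^{-3/4}$. With high probability $W_{ij}\le n^{-10}$ and $\bar d_W\asymp K$, whereas $|L(W^0)_{ij}|\ge c/K$. The operator norm dominates every entry, so $\eta_n\ge c'\lambda/K$.
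\end{proof}

\begin{thebibliography}{99}
\bibitem{npv} W.~K. Newey, J.~L. Powell, F. Vella, Nonparametric estimation of triangular simultaneous equations models, Econometrica 67 (1999) 565--603.
\bibitem{wu} R. Wu, Z. Chen, H. Xie, D. Lian, E. Chen, Learning generated controls under fractured geometry: projective residualization and variation-allocation frontiers, arXiv:2606.14636 (2026).
\bibitem{newey} W.~K. Newey, Efficient instrumental variables estimation of nonlinear models, Econometrica 58 (1990) 809--837.
\bibitem{kt} A.~P. Korostelev, A.~B. Tsybakov, Minimax Theory of Image Reconstruction, Springer, 1993.
\bibitem{green} A. Green, S. Balakrishnan, R.~J. Tibshirani, Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs, AISTATS (2021), arXiv:2106.01529.
\bibitem{swt} V. Sadhanala, Y.-X. Wang, R.~J. Tibshirani, Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers, NeurIPS (2016), arXiv:1605.08400.
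\bibitem{padilla} O.~H. Madrid Padilla, J. Sharpnack, Y. Chen, D.~M. Witten, Adaptive nonparametric regression with the $K$-nearest neighbour fused lasso, Biometrika 107 (2020) 293--310.
\bibitem{pm} P. Perona, J. Malik, Scale-space and edge detection using anisotropic diffusion, IEEE Trans. Pattern Anal. Mach. Intell. 12 (1990) 629--639.
\bibitem{clmc} F. Catt\'e, P.-L. Lions, J.-M. Morel, T. Coll, Image selective smoothing and edge detection by nonlinear diffusion, SIAM J. Numer. Anal. 29 (1992) 182--193.
\bibitem{asw} E. Arias-Castro, J. Salmon, R. Willett, Oracle inequalities and minimax rates for non-local means and related adaptive kernel-based methods, SIAM J. Imaging Sci. 5 (2012), arXiv:1112.4434.
\bibitem{al} M. Avellaneda, F.-H. Lin, Compactness methods in the theory of homogenization, Comm. Pure Appl. Math. 40 (1987) 803--847.
\bibitem{bbm} J. Bourgain, H. Brezis, P. Mironescu, Another look at Sobolev spaces, in: Optimal Control and Partial Differential Equations, IOS Press, 2001.
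\bibitem{gts} N. Garc\'ia Trillos, D. Slep\v{c}ev, Continuum limit of total variation on point clouds, Arch. Ration. Mech. Anal. 220 (2016) 193--241.
\bibitem{cgl} J. Calder, N. Garc\'ia Trillos, M. Lewicka, Lipschitz regularity of graph Laplacians on random data clouds, SIAM J. Math. Anal. 54 (2022) 1169--1222.
\bibitem{av} S. Armstrong, R. Venkatraman, Quantitative homogenization and large-scale regularity of Poisson point clouds, preprint (2023).
\bibitem{warren} H.~E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. 133 (1968) 167--178.
\end{thebibliography}

\end{document}
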